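\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\title{The Price of Compactness in Separable Dictionary Learning:\\ Exact Optimal Values for Isotropic Data in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable dictionary learning represents $T$ matrices of size $G\times V$, $G\le V$, using one dictionary for each of the two dimensions. When the dictionary sizes $r_1,r_2$ are free, the $\ell_1$-penalized problem has the same value as singular value thresholding. Schwab, Haeffele, Vidal and Charon showed that $GT$ atoms per dictionary reach this value, and came close to it in experiments with far fewer. In this work, we determine what smaller dictionaries can achieve when the samples are independent and rotation invariant, their singular values have a limiting distribution, and $G\to\infty$ at a fixed aspect ratio. Specifically, if $r_i/G\to\infty$, $r_i=o(GT)$ and $G^{-1}\log r_i\to\alpha_i<\infty$, we prove that the normalized optimal value converges to a variational formula with three entropy constraints, and that random dictionaries attain it. The same formula, with $\alpha_i=\infty$, holds when $r_i/(GT)\to\infty$. It follows that, if thresholding retains a positive fraction of the singular values, dictionaries with $o(GT)$ and $e^{o(G)}$ atoms obtain a vanishing share of the optimal decrease in the objective. Thus, for subexponential $T$, the bound $GT$ has the right order even for approximate optimality. When that fraction is also below one, we find the exact exponent at which the limiting gap closes as $\alpha_1,\alpha_2$ grow. Finally, we extend the lower bound for subexponential dictionaries to low-rank signals observed in rotation-invariant noise.
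\end{abstract}

\section{Introduction}
A sparse model describes a signal by a few elements of a dictionary. Enlarging the dictionary makes the descriptions cheaper, until eventually it contains a copy of every training signal and nothing has been learned. A guarantee of optimality for dictionary learning is therefore most useful when it holds well before this point.

\subsection{Separable dictionary learning}
For matrix signals $S_1,\dots,S_T\in\R^{G\times V}$ with $G\le V$, the separable model \cite{Hawe} uses dictionaries $\Gamma\in\R^{G\times r_1}$ and $\Psi\in\R^{V\times r_2}$ with unit columns, called atoms. Given $\lambda>0$, let
\begin{equation}\label{eq:problem}
v(S;\Gamma,\Psi)=\min_{C}\ \tfrac12\|S-\Gamma C\Psi^\top\|_F^2+\lambda\|C\|_1,
\qquad
f^*(r_1,r_2)=\min_{\Gamma,\Psi}\sum_{t=1}^T v(S_t;\Gamma,\Psi).
\end{equation}
Building on \cite{Bach,HV}, Schwab, Haeffele, Vidal and Charon \cite{SHVC} showed that optimizing over the sizes as well turns \eqref{eq:problem} into a convex problem, with a nuclear norm penalty on each sample. They gave a certificate of global optimality and an algorithm that adds atoms until the certificate holds.

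\subsection{The size of optimal dictionaries}
The explicit minimizer in \cite{SHVC} has up to $GT$ atoms in each dictionary. Its authors point out that one would rather have $r_1\sim G$ and $r_2\sim V$, independently of $T$, and they report compact, nearly optimal solutions on synthetic data. This raises the question of how $f^*(r_1,r_2)$ behaves below $GT$ atoms.

Existing analyses address other questions. The work of \cite{Dorrell} discusses when classical dictionaries narrower than the sample size are globally optimal, and \cite{Shakeri} bounds the minimax error in estimating a planted separable dictionary. The generalization bounds of \cite{Gribonval,Ma} compare empirical and expected costs once $T$ exceeds the number $Gr_1+Vr_2$ of parameters. They do not evaluate these costs, and our range $r_1+r_2=o(GT)$ allows $T$ to be smaller by a factor of almost $G^2$.

For a dictionary fixed in advance, convex geometry suggests that exponentially many atoms are needed. This is the case for covering a sphere \cite{Wyner} and for approximating the set of quantum states by a polytope \cite{AS}. Searching two codebooks for a good pair is also the mutual covering problem behind multiple description coding \cite{EGC,LYV}, from which we borrow the pattern of two marginal constraints and one joint constraint. To our knowledge, these ideas have not been used to evaluate \eqref{eq:problem}, where the dictionaries depend on the data and each sample is a combination of many pairs.

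\subsection{Paper contributions}
The main contribution of this work is the limit of $f^*(r_1,r_2)/(GT)$ for independent, rotation-invariant samples with a limiting spectrum, as $G\to\infty$ with $V/G$ asymptotically fixed. It covers dictionaries with many more than $G$ atoms whose sizes have an exponential growth rate, apart from the window where a size is of order $GT$. Below that window, learning the dictionaries brings no asymptotic advantage over drawing them at random.

In Section~\ref{sec:background}, we recall the results we rely on. In Section~\ref{sec:main}, we state and prove the limit. The lower bound combines an entropy inequality with a splitting and rounding step, which reaches $o(GT)$ atoms without losing a logarithm. Section~\ref{sec:price} derives the consequences for compact dictionaries and for the certificate of \cite{SHVC}, and computes the rate at which the limiting gap closes. Finally, Section~\ref{sec:noise} treats low-rank signals in isotropic noise.

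\section{Background}\label{sec:background}
\subsection{Global optimality with free dictionary sizes}
Let $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ be the singular values of $S$, and let $\mathcal D_\lambda(S)$ be obtained by replacing each $\sigma_k$ with $(\sigma_k-\lambda)_+$. Define
\[
\Phi(S)=\tfrac12\|\mathcal D_\lambda(S)\|_F^2=\max_X\ \langle S,X\rangle-\tfrac12\|X\|_F^2-\lambda\|X\|_*,
\]
where $X=\mathcal D_\lambda(S)$ is the maximizer. The value of the zero solution and the value of the convex problem are, respectively,
\[
f_0=\tfrac12\sum_t\|S_t\|_F^2,\qquad F^*=f_0-\sum_t\Phi(S_t).
\]

\begin{theorem}[from \cite{SHVC}]\label{thm:source}
We have $f^*(r_1,r_2)\ge F^*$, with equality once $r_1,r_2\ge\sum_t\operatorname{rank}\mathcal D_\lambda(S_t)$, and in particular once $r_1,r_2\ge GT$. A point whose coefficients $C_t$ are optimal for its dictionaries attains $F^*$ if and only if
\[
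\chi:=\lambda^{-1}\max_t\sigma_1(S_t-\Gamma C_t\Psi^\top)\le1.
\]
\end{theorem}

We will use two elementary facts. First, comparison with $C=0$ shows that optimal coefficients satisfy $\|C\|_1\le\|S\|_F^2/(2\lambda)$. Second, $\sqrt{2v}$ and $\sqrt{2f^*}$ are $1$-Lipschitz in the data for the Frobenius norm, since both are minima of functions of the form $(\|S-X\|_F^2+\text{const})^{1/2}$ with a nonnegative constant.

\subsection{Concentration and entropy}
\begin{theorem}[from {\cite[Theorem 5.17]{Meckes}}]\label{thm:conc}
There is an absolute constant $\eta_0>0$ with the following property. Let $H$ be $\ell$-Lipschitz on a product of groups $SO(n_j)$, $n_j\ge n\ge3$, with the $\ell_2$-sum of the Frobenius metrics. Then, under Haar measure, $\P(H\le\E H-u)\le\exp(-\eta_0nu^2/\ell^2)$ for all $u>0$.
\end{theorem}

Next, suppose that $z\in\R^d$ has density at most $K$ with respect to $N(0,I_d)$ and that $\E\|z\|^2=d$. Then
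\begin{equation}\label{eq:entropy}
-\tfrac12\log\det\E[zz^\top]\le\log K.
\end{equation}
Indeed, the relative entropy of $z$ with respect to $N(0,I_d)$ is at most $\log K$. It is at least the left side, because the centered Gaussian has maximal entropy among laws with a given second moment matrix.

\section{The optimal value at prescribed sizes}\label{sec:main}
\subsection{Data model and a variational problem}
From now on we write $n=G$ and $V=\lfloor\beta n\rfloor$, with $\beta\ge1$ and $\lambda>0$ fixed. The integers $T,r_1,r_2$ may depend on $n$, and $n\to\infty$. We write $o_P(1)$ for a term that tends to zero in probability.

\begin{definition}\label{def:data}
Let $s\in L^2[0,1]$ be nonnegative and nonincreasing. The data are \textbf{isotropic with spectrum $s$} if $S_1,\dots,S_T$ are independent copies of a matrix $S$ such that
\begin{enumerate}
\item $USQ^\top$ has the same law as $S$ for all $U\in O(n)$ and $Q\in O(V)$;
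\item $\E\int_0^1(\sigma_{\lceil nx\rceil}(S)-s(x))^2\,dx\to0$.
\end{enumerate}
\end{definition}

Independent $N(0,1/n)$ entries are an example. There $s$ is given by the Marchenko--Pastur law \cite{MP} and decreases strictly from $\sqrt\beta+1$ to $\sqrt\beta-1$. With $s_\lambda=(s-\lambda)_+$, isotropic data satisfy
\begin{equation}\label{eq:ends}
\frac{f_0}{nT}\to\tfrac12\|s\|_2^2,\qquad \frac{f_0-F^*}{nT}\to\tfrac12\|s_\lambda\|_2^2\qquad\text{in mean.}
\end{equation}

To describe the limit of $f^*$, we look at a pair of atoms used by a sample, written in the singular bases of that sample. The functions $a$ and $c$ below are the variances of the coordinates of the two atoms, and $b$ is their covariance, all multiplied by $n$. The interval $(1,\beta]$ stands for the $V-n$ remaining coordinates of the second atom.

\begin{definition}\label{def:J}
A \textbf{profile} $p=(a,b,c)$ consists of measurable functions $a\ge0$ and $b$ on $[0,1]$ and $c\ge0$ on $[0,\beta]$, with $\int a=\int c=1$ and $b^2\le ac$ on $[0,1]$. Its \textbf{rates}, which lie in $[0,\infty]$, are
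\begin{gather*}
I_1=-\tfrac12\int_0^1\log a,\qquad I_2=-\tfrac12\int_0^\beta\log(\beta c),\\
I_{12}=-\tfrac12\int_0^1\log\big(\beta(ac-b^2)\big)-\tfrac12\int_1^\beta\log(\beta c).
\end{gather*}
For $\alpha=(\alpha_1,\alpha_2)\in[0,\infty]^2$, the profile is \textbf{$\alpha$-feasible} if $I_1\le\alpha_1$, $I_2\le\alpha_2$ and $I_{12}\le\alpha_1+\alpha_2$. We set
\begin{equation}\label{eq:J}
J(\alpha)=\inf\Big\{\tfrac12\|s-mb\|_2^2+\lambda m\ :\ m\ge0,\ (a,b,c)\text{ is $\alpha$-feasible}\Big\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:basic}
Let $p_0=(1,0,1/\beta)$. The following properties hold.
\begin{enumerate}
\item The rates are convex and vanish at $p_0$. Moreover, $I_1=0$ forces $a\equiv1$, $I_2=0$ forces $c\equiv1/\beta$, and $I_{12}=0$ forces $p=p_0$.
\item $\sqrt{2J(\alpha)}$ is $1$-Lipschitz in $s\in L^2$.
\item If $s$ is a step function, then \eqref{eq:J} may be restricted to profiles that are constant on each step and on $(1,\beta]$.
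\item $J(0,0)=\frac12\|s\|_2^2$ and $J(\infty,\infty)=\frac12\|s\|_2^2-\frac12\|s_\lambda\|_2^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix A. By \eqref{eq:ends}, $J$ interpolates between the zero solution and the convex optimum.

\subsection{The limit theorem}
\begin{theorem}\label{thm:main}
Let the data be isotropic with spectrum $s$, and let $\alpha\in[0,\infty]^2$.
\begin{enumerate}
\item[(a)] Suppose that $r_i=o(nT)$ and $\log r_i\le(\alpha_i+o(1))n$ for each $i$ with $\alpha_i<\infty$. Then
\[
f^*(r_1,r_2)/(nT)\ge J(\alpha)-o_P(1).
\]
\item[(b)] Suppose that $r_i/n\to\infty$ and $\log r_i\ge(\alpha_i-o(1))n$ for each $i$ with $\alpha_i<\infty$, and that $r_i/(nT)\to\infty$ for each $i$ with $\alpha_i=\infty$. Then
\[
\limsup\ \E f^*(r_1,r_2)/(nT)\le J(\alpha).
\]
If both $\alpha_i$ are finite, this bound is achieved by independent uniform atoms, drawn without looking at the data.
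\end{enumerate}
When both sets of hypotheses hold, $f^*(r_1,r_2)/(nT)\to J(\alpha)$ in mean.
\end{theorem}

We begin by simplifying the data. By invariance, we may write $S_t=U_t\Sigma_tQ_t^\top$, where $U_t,Q_t$ are Haar orthogonal and independent of each other and of the singular values. Choose a nonnegative, nonincreasing step function $s'$ with $\|s-s'\|_2\le\epsilon$. Replace $\Sigma_t$ by the $n\times V$ diagonal matrix $\Sigma$ with entries $s'(k/n)$, and multiply the first columns of $U_t$ and $Q_t$ by the respective determinants. The last operation moves the sample by at most $2\max s'$, so the new samples satisfy $\E\|S_t-S_t'\|_F^2\le(\epsilon^2+o(1))n$. Hence $\sqrt{2f^*/(nT)}$ changes by at most $\epsilon+o(1)$ in mean square, as does the corresponding quantity for any given dictionaries. Also, $\sqrt{2J}$ changes by at most $\epsilon$.

As $\epsilon$ is arbitrary, it suffices to prove the theorem in the following setting, which we keep until the end of this section:
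\begin{equation}\label{eq:reduced}
S_t=U_t\Sigma Q_t^\top,\qquad U_t\in SO(n),\ Q_t\in SO(V)\ \text{independent and Haar.}
\end{equation}
Here $s$ is a nonzero step function (the case $s=0$ is trivial), and its $\ell$th value $s_\ell$ occupies a block of $n_\ell$ diagonal entries of $\Sigma$. Each ratio $n_\ell/n$ tends to the length of the step, which is positive. The last $n_0=V-n$ coordinates of $\R^V$ form block $0$, which is absent if $\beta=1$. We put $\bar\sigma=\max s$ and $M=\bar\sigma^2/(2\lambda)$, so that optimal coefficients satisfy $\|C_t\|_1\le Mn$.

The first lemma gives the lower bound for dictionaries that do not depend on the data.

\begin{lemma}\label{lem:fixed}
Consider deterministic dictionaries with $\log r_i\le(\alpha_i+o(1))n$ for each finite $\alpha_i$. Then $\liminf\E v(S;\Gamma,\Psi)/n\ge J(\alpha)$.
\end{lemma}

\begin{proof}
Let $C$ be the optimal coefficient matrix of least Frobenius norm, which is a measurable function of $S=U\Sigma Q^\top$. Let $m=\E\|C\|_1/n\le M$ and $Z=\E[U^\top\Gamma C\Psi^\top Q]$. Jensen's inequality gives
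\begin{equation}\label{eq:jensen}
\E v(S;\Gamma,\Psi)\ge\tfrac12\|\Sigma-Z\|_F^2+\lambda mn.
\end{equation}
Pass to a subsequence that realizes the lower limit and along which $m$ converges. If $m\to0$, then $\langle\Sigma,Z\rangle\le\bar\sigma mn=o(n)$, and the lower limit is at least $\frac12\|s\|_2^2\ge J(\alpha)$. So assume that $K=2M/m$ stays bounded.

Define a probability measure $P$ on pairs $(\gamma,\psi)$ of unit vectors by
\[
P(A)=\frac1{mn}\,\E\sum_{i,j}|C_{ij}|\,\mathbf 1\big\{(\operatorname{sign}(C_{ij})\,U^\top\Gamma_i,\ Q^\top\Psi_j)\in A\big\}.
\]
Then $Z=mn\,\E_P[\gamma\psi^\top]$. For fixed $i,j$ and a fixed sign, the pair $(\pm U^\top\Gamma_i,Q^\top\Psi_j)$ is uniform on the product of the two spheres. Every entry, row and column of $C$ has $\ell_1$ norm at most $Mn$. It follows that $P$ has density at most $Kr_1r_2$ with respect to the uniform measure, and that its marginals have densities at most $Kr_1$ and $Kr_2$.

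Let $\xi,\zeta$ be chi variables with $n$ and $V$ degrees of freedom, independent of each other and of $(\gamma,\psi)\sim P$. The vectors $\xi\gamma$, $\zeta\psi$ and $(\xi\gamma,\zeta\psi)$ obey the same density bounds with respect to standard Gaussian measures, so \eqref{eq:entropy} applies to each. Let $a_\ell$, $b_\ell$, $c_\ell$ be the averages over $k$ in block $\ell$ of $n\E_P\gamma_k^2$, $n\E_P\gamma_k\psi_k$, $n\E_P\psi_k^2$. Put $\beta_n=V/n$ and $\theta=\E\xi\,\E\zeta/\sqrt{nV}$, so that $\theta\to1$.

By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. We use single coordinates as blocks for $\xi\gamma$ and $\zeta\psi$. For the joint vector, we pair $\gamma_k$ with $\psi_k$ for $k\le n$. Averaging over each block $\ell$ by the concavity of $\log\det$ then gives
\begin{gather*}
-\tfrac12\sum_{\ell\ge1}n_\ell\log a_\ell\le\log(Kr_1),\qquad
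-\tfrac12\sum_{\ell\ge0}n_\ell\log(\beta_nc_\ell)\le\log(Kr_2),\\
-\tfrac12\sum_{\ell\ge1}n_\ell\log\big(\beta_n(a_\ell c_\ell-\theta^2b_\ell^2)\big)-\tfrac12n_0\log(\beta_nc_0)\le\log(Kr_1r_2).
\end{gather*}
We also have $\sum n_\ell a_\ell=\sum n_\ell c_\ell=n$ and $b_\ell^2\le a_\ell c_\ell$. The numbers $a_\ell,b_\ell,c_\ell$ are therefore bounded, and along a further subsequence they converge to a step profile. Dividing the three inequalities by $n$ shows that this profile is $\alpha$-feasible. Finally, $\|\Sigma-Z\|_F^2\ge\sum_{\ell\ge1}n_\ell(s_\ell-mb_\ell)^2$, and \eqref{eq:jensen} completes the proof.
\end{proof}

To handle learned dictionaries, we replace them by members of a finite family. Rounding the atoms directly would require a precision that improves with $n$, since one atom can carry a weight of order $n$. We avoid this by first splitting the heavy atoms. For $L\ge2$, fix $(1/L)$-nets $\mathcal N_1,\mathcal N_2$ of the unit spheres of $\R^n$ and $\R^V$, each with at most $(3L)^V$ points.

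\begin{lemma}\label{lem:round}
For any data of the form \eqref{eq:reduced} and any dictionaries of sizes $r_1,r_2$, there are dictionaries $\Gamma',\Psi'$ with atoms in $\mathcal N_1,\mathcal N_2$ and with sizes at most
\[
r_i'=\min\{r_i+MnT/L,\ (1+Mn)r_i\},
\]
such that
\[
\sum_tv(S_t;\Gamma',\Psi')\le\sum_tv(S_t;\Gamma,\Psi)+(5+3\lambda)MnT/L.
\]
\end{lemma}

\begin{proof}
Let $C_t$ be optimal, let $X_t=\Gamma C_t\Psi^\top$, and let $\mu_{it}$ be the $\ell_1$ norm of row $i$ of $C_t$. Replace $\Gamma_i$ by $\max\{1,\lceil\max_t\mu_{it}/L\rceil\}$ identical copies, and divide row $i$ of each $C_t$ equally among them. Do the same for $\Psi$ and the columns. This changes neither $X_t$ nor $\|C_t\|_1$, and every row and column now has $\ell_1$ norm at most $L$. Since $\sum_{i,t}\mu_{it}\le MnT$ and $\mu_{it}\le Mn$, the new sizes are at most $r_1'$ and $r_2'$. We keep the notation $\Gamma,\Psi,C_t$ for the split factorization.

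Let $\rho=1-1/(2L^2)$. Every unit vector has inner product at least $\rho$ with some point of the net, so the convex hull of the net contains the ball of radius $\rho$. We can thus choose independent random net points $\Gamma_i',\Psi_j'$ with means $\rho\Gamma_i,\rho\Psi_j$. The vectors $\hat\Gamma_i=\Gamma_i'/\rho$ and $\hat\Psi_j=\Psi_j'/\rho$ are unbiased, and their mean squared error is $\delta=\rho^{-2}-1\le3/L^2<1$. With coefficients $C_t/\rho^2$, the new dictionaries produce $\hat X_t=\hat\Gamma C_t\hat\Psi^\top$, and
\[
\hat X_t-X_t=\sum_i(\hat\Gamma_i-\Gamma_i)\Big(\sum_j(C_t)_{ij}\hat\Psi_j\Big)^{\!\top}+\sum_j\Big(\sum_i(C_t)_{ij}\Gamma_i\Big)(\hat\Psi_j-\Psi_j)^\top .
\]
All the summands are centered and mutually uncorrelated. The squared $\ell_1$ norms of the rows sum to at most $L\|C_t\|_1$, and likewise for the columns. Hence $\E\|\hat X_t-X_t\|_F^2\le\delta(2+\delta)L\|C_t\|_1$. The penalty grows by $\lambda\delta\|C_t\|_1$, so the expected increase for one sample is at most
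\[
(3L/2+\lambda)\,\delta Mn\le(5+3\lambda)Mn/L.
\]
Some outcome does at least as well as the expectation of the sum over $t$.
\end{proof}

The next lemma supplies the matching construction. It weights the pairs of random atoms by a truncated likelihood ratio, as in proofs of mutual covering \cite{LYV}.

\begin{lemma}\label{lem:random}
Let $\alpha_1,\alpha_2<\infty$, and suppose that $r_i/n\to\infty$ and $\log r_i\ge(\alpha_i-o(1))n$. If the atoms are independent, uniform and independent of $S$, then $\limsup\E v(S;\Gamma,\Psi)/n\le J(\alpha)$.
\end{lemma}

\begin{proof}
The law of the dictionaries is rotation invariant, so we may take $S=\Sigma$. If $\alpha=(0,0)$, take $C=0$. Otherwise, fix $m$ and an $\alpha$-feasible step profile. Mixing it with a small multiple of $p_0$ changes the objective in \eqref{eq:J} arbitrarily little. By Proposition~\ref{prop:basic}, we may thus assume that $a_\ell c_\ell>b_\ell^2$ and $c_0>0$, that $I_{12}<\alpha_1+\alpha_2$, and that $I_i<\alpha_i$ whenever $\alpha_i>0$. Take $\delta\in(0,1)$ smaller than the slack in these inequalities on the rates.

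Let $\nu_0$ be the law of independent vectors $g\sim N(0,I_n/n)$ and $h\sim N(0,I_V/(\beta n))$. Let $\nu$ be the centered Gaussian law under which the pairs $(g_k,h_k)$, $k\le n$, and the coordinates $h_k$, $k>n$, are independent. A pair in block $\ell$ has covariance
$\frac1n\left(\begin{smallmatrix}a_\ell&b_\ell\\ b_\ell&c_\ell\end{smallmatrix}\right)$,
and the remaining coordinates have variance $c_0/n$. Write $\Lambda_{12}=d\nu/d\nu_0$, and let $\Lambda_1(g)$, $\Lambda_2(h)$ be the likelihood ratios of the marginals. Put
\[
K_{12}=e^{n(I_{12}+\delta)},\qquad K_i=\begin{cases}e^{n(I_i+\delta)}&\text{if }\alpha_i>0,\\ 1&\text{if }\alpha_i=0,\end{cases}
\]
and note that $\Lambda_i\equiv1$ when $\alpha_i=0$. The hypotheses on the sizes give
\begin{equation}\label{eq:small}
\frac{K_1}{r_1}+\frac{K_2}{r_2}+\frac{K_{12}}{r_1r_2}=o(1/n).
\end{equation}

Let $\mathcal T$ be the event that $\|g\|,\|h\|\le1+\delta$, $\Lambda_1\le K_1$, $\Lambda_2\le K_2$ and $\Lambda_{12}\le K_{12}$. Under $\nu$, the variables $n\|g\|^2$ and $n\|h\|^2$ have mean $n+o(n)$. The formula for Gaussian relative entropy, together with $\int a=\int c=1$, shows that $\log\Lambda_1,\log\Lambda_2,\log\Lambda_{12}$ have means $nI_1,nI_2,nI_{12}$ up to $o(n)$. Each of these five variables is a sum of at most $V$ independent subexponential terms, whose laws come from a fixed finite list. By Bernstein's inequality, $\nu(\mathcal T^c)$ is exponentially small in $n$.

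Now draw $g_1,\dots,g_{r_1}$ and $h_1,\dots,h_{r_2}$ independently from the marginals of $\nu_0$, and use their directions as atoms. With $q=\Lambda_{12}\mathbf 1_{\mathcal T}$, set
\[
X=\frac{mn}{r_1r_2}\sum_{i,j}Z_{ij},\qquad Z_{ij}=q(g_i,h_j)\,g_ih_j^\top .
\]
The corresponding coefficients satisfy $\E\|C\|_1\le(1+\delta)^2mn$. Moreover, $\E X=mn\,\E_\nu[gh^\top\mathbf 1_{\mathcal T}]$. By Cauchy--Schwarz, this is within $o(1)$ in Frobenius norm of the diagonal matrix with entries $mb_\ell$. Since $Z_{ij}$ and $Z_{i'j'}$ are independent unless they share an index,
\[
\E\|X-\E X\|_F^2\le m^2n^2\left(\frac{\E\|\E[Z_{11}\mid g_1]\|_F^2}{r_1}+\frac{\E\|\E[Z_{11}\mid h_1]\|_F^2}{r_2}+\frac{\E\|Z_{11}\|_F^2}{r_1r_2}\right).
\]
Here $\|Z_{11}\|_F\le4q$ and $\E q^2\le K_{12}$. Also $\E[q\mid g]\le\Lambda_1\mathbf 1\{\Lambda_1\le K_1\}$, which has second moment at most $K_1$, and similarly for $h$. By \eqref{eq:small}, the variance of $X$ is $o(n)$. Therefore
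\[
\E v(\Sigma;\Gamma,\Psi)/n\le\tfrac12\|s-mb\|_2^2+\lambda(1+\delta)^2m+o(1).
\]
Let $\delta\to0$ and take the infimum over $m$ and the profile.
\end{proof}

With these three lemmas, we can prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), fix $\epsilon>0$ and a large constant $L$. Let $\mathcal F$ be the following family of pairs of dictionaries. If $\alpha_i<\infty$, the $i$th dictionary is any nonempty subset of $\mathcal N_i$ with at most $r_i'$ points. If $\alpha_i=\infty$, it is all of $\mathcal N_i$. Adding atoms cannot increase $v$, and repeated atoms do not affect it. Lemma~\ref{lem:round} thus gives
\begin{equation}\label{eq:family}
f^*(r_1,r_2)\ge\min_{\mathcal F}\sum_tv(S_t;\Gamma,\Psi)-(5+3\lambda)MnT/L .
\end{equation}
The two bounds that define $r_i'$ serve different purposes. The second gives $\log r_i'\le(\alpha_i+o(1))n$, so Lemma~\ref{lem:fixed} yields $\min_{\mathcal F}\E v\ge(J(\alpha)-o(1))n$. The first, with $r_i=o(nT)$, gives
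\[
\log|\mathcal F|\le\Big(\frac{2\beta M\log(3L)}{L}+o(1)\Big)n^2T.
\]

Fix a member of $\mathcal F$. Since $\sqrt{2v}$ is $1$-Lipschitz and is at most $\bar\sigma\sqrt n$ on our data,
\[
|v(U\Sigma Q^\top)-v(U'\Sigma Q'^\top)|\le\bar\sigma^2\sqrt n\,\big(\|U-U'\|_F+\|Q-Q'\|_F\big).
\]
So $\sum_tv(S_t;\Gamma,\Psi)$ is $\bar\sigma^2\sqrt{2nT}$-Lipschitz in $(U_t,Q_t)_{t\le T}$. By Theorem~\ref{thm:conc}, it falls $\epsilon nT$ below its mean with probability at most $\exp(-\eta_0\epsilon^2n^2T/(2\bar\sigma^4))$. Choose $L$ so that
\[
\frac{2\beta M\log(3L)}{L}<\frac{\eta_0\epsilon^2}{4\bar\sigma^4}\qquad\text{and}\qquad\frac{(5+3\lambda)M}{L}<\epsilon.
\]
A union bound and \eqref{eq:family} show that $f^*\ge(J(\alpha)-3\epsilon)nT$ with probability tending to one. This proves (a).

For finite $\alpha$, part (b) is Lemma~\ref{lem:random}. Suppose that some $\alpha_i$ is infinite. A step profile mixed with $p_0$ has finite rates. Hence we can replace the infinite entries of $\alpha$ by large finite ones to obtain $\alpha'$ with $J(\alpha')\le J(\alpha)+\epsilon$. Apply Lemma~\ref{lem:random} for $\alpha'$, using an auxiliary dictionary of $\lceil e^{\alpha_i'n}\rceil$ atoms for each $i$ with $\alpha_i=\infty$.

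We then reduce the auxiliary dictionaries by Maurey's sampling argument \cite{Pisier}. Let $N$ be the minimum of $\lfloor r_i/T\rfloor$ over these $i$, so that $N/n\to\infty$. For each $t$ with optimal coefficients $C_t\ne0$, draw $N$ pairs independently with probabilities $|(C_t)_{ij}|/\|C_t\|_1$. Give each draw the weight $\|C_t\|_1/N$ and its original sign. This preserves the mean of the reconstruction, does not increase the penalty, and adds a variance of at most $M^2n^2/N=o(n)$. At most $NT\le r_i$ atoms of each auxiliary dictionary are used, which proves (b).

Finally, since $f^*\ge0$, part (a) gives $\E(J(\alpha)-f^*/(nT))_+\to0$. Together with (b), this gives convergence in mean.
\end{proof}

\section{The price of compactness}\label{sec:price}
We now compare $f^*$ with the convex optimum. Write $\Delta(\alpha)=J(\alpha)-J(\infty,\infty)$ for the limiting gap.

\subsection{Compact dictionaries and the optimality certificate}
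\begin{corollary}\label{cor:nogain}
Let the data be isotropic with $s_\lambda\ne0$. For every $\epsilon>0$ there are $\delta>0$ and $n_1$ such that, for all $n\ge n_1$, all $T$ and all sizes with $r_1+r_2\le\min\{\delta nT,e^{\delta n}\}$,
\[
\P\big(f_0-f^*(r_1,r_2)\le\epsilon\,(f_0-F^*)\big)\ge1-\epsilon.
\]
\end{corollary}

\begin{proof}
Otherwise there are counterexamples along a sequence with $n\to\infty$ and $\delta\to0$. Theorem~\ref{thm:main}(a) with $\alpha=(0,0)$ gives $f_0-f^*=o_P(1)\,nT$ along this sequence. By \eqref{eq:ends}, $(f_0-F^*)/(nT)$ has a positive limit, a contradiction.
\end{proof}

For $T=e^{o(n)}$, then, $nT$ atoms per dictionary achieve the whole decrease $f_0-F^*$, while a small enough constant fraction of that number achieves less than one percent of it. The gap is also visible in the certificate. The argument is the bound on suboptimality by the dual norm of the gradient, as in \cite{HV}.

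\begin{corollary}\label{cor:cert}
Assume the hypotheses of Theorem~\ref{thm:main}(a) and $s_\lambda\neq0$. Uniformly over points of sizes $(r_1,r_2)$ whose coefficients are optimal for their dictionaries,
\[
\chi\ge1+\frac{\Delta(\alpha)}{\lambda\|s_\lambda\|_1}-o_P(1).
\]
\end{corollary}

\begin{proof}
Let $X_t=\Gamma C_t\Psi^\top$ and $X_t^*=\mathcal D_\lambda(S_t)$. Optimality of $C_t$ gives $\langle S_t-X_t,X_t\rangle=\lambda\|C_t\|_1$. By convexity,
\[
\tfrac12\|S_t-X_t\|_F^2+\lambda\|C_t\|_1\le\tfrac12\|S_t-X_t^*\|_F^2+\langle S_t-X_t,X_t^*\rangle .
\]
The last term is at most $\lambda\chi\|X_t^*\|_*$, so $f^*\le F^*+\lambda(\chi-1)\sum_t\|X_t^*\|_*$. Since $\sum_t\|X_t^*\|_*/(nT)\to\|s_\lambda\|_1$ in mean, the claim follows from Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Closed forms and the decay of the gap}
The limit is explicit in several cases. For Haar orthogonal samples, $\beta=1$ and $s\equiv1$. Proposition~\ref{prop:basic} lets us take $a=c=1$ and $b$ constant, and the only remaining constraint is $-\frac12\log(1-b^2)\le\alpha_1+\alpha_2$. For $\alpha\ne(0,0)$ this gives
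\[
J(\alpha)=\tfrac12-\tfrac12(1-\lambda/\rho)_+^2,\qquad \rho^2=1-e^{-2(\alpha_1+\alpha_2)}.
\]
Only the exponent of the product $r_1r_2$ matters here. For $\lambda<1$, nothing is gained until it exceeds $-\frac12\log(1-\lambda^2)$.

For general $s$, suppose that one dictionary is subexponential and the other is large enough to memorize the data. If $\alpha=(0,\infty)$, then $a\equiv1$, and the constraints on $b$ reduce to $\|b\|_2\le1$. If $\alpha=(\infty,0)$, they reduce to $\|b\|_2\le\beta^{-1/2}$. Therefore
\[
J(0,\infty)=\tfrac12\|s\|_2^2-\tfrac12(\|s\|_2-\lambda)_+^2,\qquad
J(\infty,0)=\tfrac12\|s\|_2^2-\tfrac12(\|s\|_2-\lambda\sqrt\beta)_+^2 .
\]
In these two regimes, singular value thresholding is replaced by a uniform shrinkage of the whole spectrum.

The next result shows that each of the three constraints contributes its own exponent to the gap. For Gaussian data, its hypothesis holds whenever $\sqrt\beta-1<\lambda<\sqrt\beta+1$.

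\begin{theorem}\label{thm:rate}
Suppose that $\{s>\lambda\}$ has measure $\kappa\in(0,1)$ and that $\{s=\lambda\}$ has measure zero. Let
\[
\mathcal E(\alpha)=\min\Big\{\frac{\alpha_1}{1-\kappa},\ \frac{\alpha_2}{\beta-\kappa},\ \frac{\alpha_1+\alpha_2}{1+\beta-\kappa}\Big\}.
\]
Then $\Delta(\alpha)>0$ for all $\alpha\ne(\infty,\infty)$, and $\Delta(\alpha)=e^{-(2+o(1))\mathcal E(\alpha)}$ as $\mathcal E(\alpha)\to\infty$.
\end{theorem}

\begin{proof}
Let $w=\min\{s/\lambda,1\}$ and $m^*=\|s_\lambda\|_1>0$. Since $s=s_\lambda+\lambda w$, with $w=1$ wherever $s_\lambda>0$, expanding the square gives
\begin{equation}\label{eq:excess}
\tfrac12\|s-mb\|_2^2+\lambda m-J(\infty,\infty)=\tfrac12\|mb-s_\lambda\|_2^2+\lambda m\Big(1-\int_0^1wb\Big).
\end{equation}
Both terms on the right are nonnegative, because $\|b\|_1\le1$.

To bound $\Delta$ from below, suppose that an $\alpha$-feasible profile makes \eqref{eq:excess} at most $\epsilon$. For small $\epsilon$, the first term forces $m\ge\|mb\|_1\ge m^*/2$. With $u_\pm=(a+c)/2\pm b\ge0$ on $[0,1]$, the second term then gives
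\[
2\Big(1-\int_0^1wb\Big)=\int_0^1\big[(1-w)u_++(1+w)u_-\big]+\int_1^\beta c\le\frac{4\epsilon}{\lambda m^*}.
\]
Fix $\eta>0$ and let $A=\{w\le1-\eta\}$. The integrals $\int_0^1u_-$, $\int_Au_+$ and $\int_1^\beta c$ are all $O_\eta(\epsilon)$. Since $a+c=u_++u_-$, so are $\int_Aa$ and $\int_Ac$. In addition, $\int_0^1u_+\le2$ and $ac-b^2\le u_+u_-$.

By Jensen's inequality, a function $y\ge0$ with $\int_By\le z$ satisfies $-\int_B\log y\ge|B|\log(|B|/z)$. Applying this separately on $A$, on $[0,1]\setminus A$ and on $(1,\beta]$, we find that, up to additive terms $O_\eta(1)$,
\[
I_1\ge\frac{|A|}2\log\frac1\epsilon,\qquad I_2\ge\frac{|A|+\beta-1}2\log\frac1\epsilon,\qquad I_{12}\ge\frac{|A|+\beta}2\log\frac1\epsilon .
\]
As $\eta\to0$, we have $|A|\to1-\kappa$. Hence $\mathcal E(\alpha)\ge(\frac12-o(1))\log(1/\epsilon)$ as $\epsilon\to0$, uniformly in $\alpha$. This proves both the positivity of $\Delta$ and the asymptotic lower bound.

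For the upper bound, let $p^*$ have $a^*=b^*=c^*=s_\lambda/m^*$ on $[0,1]$ and $c^*=0$ on $(1,\beta]$. Take $p=(1-\tau)p^*+\tau p_0$ and $m=m^*/(1-\tau)$. Then $mb=s_\lambda$, so \eqref{eq:excess} equals $\lambda m^*\tau/(1-\tau)$. Both $a$ and $\beta c$ are at least $\tau$. As $\tau\to0$, they have positive limits outside sets of measure $1-\kappa$ and $\beta-\kappa$, respectively. Dominated convergence gives
\[
I_1\le\Big(\frac{1-\kappa}2+o(1)\Big)\log\frac1\tau,\qquad I_2\le\Big(\frac{\beta-\kappa}2+o(1)\Big)\log\frac1\tau .
\]
On $[0,1]$ we have $a=b+\tau$ and $c\ge b\ge0$, so $ac-b^2\ge\tau c$ and $I_{12}\le I_2+\frac12\log(1/\tau)$. Thus $p$ is $\alpha$-feasible for some $\tau$ with $\log(1/\tau)=(2-o(1))\mathcal E(\alpha)$.
\end{proof}

To interpret this, let $k=\kappa G$, the rank after thresholding to leading order, and take $r_1=r_2=r=o(GT)$. Letting first $G\to\infty$ and then $\epsilon\to0$, the size that is necessary and sufficient for a normalized gap of $\epsilon$ is
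\[
r=(1/\epsilon)^{(1+o(1))\max\{(V-k)/2,\ (G+V-k)/4\}}.
\]
For elongated samples, the obstacle is finding one atom near the row space. For nearly square samples, it is finding two atoms that match each other.

\section{Application to low-rank signals in noise}\label{sec:noise}
The synthetic data in \cite{SHVC} are low-rank signals from a small planted dictionary, plus Gaussian noise. Such data are not isotropic, but the lower bound extends to them when the noise has a positive fraction of its singular values above $\lambda$.

\begin{corollary}\label{cor:noise}
Let $S_t=Y_t+N_t$, where the $N_t$ are isotropic with spectrum $s$, and the $Y_t$ are deterministic with $\max_t\operatorname{rank}Y_t=o(n)$ and $\sum_t\|Y_t\|_F^2=O(nT)$. If $r_1+r_2=o(nT)$ and $\log(r_1+r_2)=o(n)$, then
\[
f^*(r_1,r_2)-F^*\ge\big(\tfrac12\|s_\lambda\|_2^2-o_P(1)\big)nT.
\]
\end{corollary}

\begin{proof}
Fix $\eta>0$ and apply Theorem~\ref{thm:main}(a), with $\alpha=(0,0)$, to the data $N_t/\eta$. Expanding the square shows that, simultaneously for all factorizations $X_t=\Gamma C_t\Psi^\top$ of the given sizes,
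\[
\sum_t\langle N_t,X_t\rangle\le\eta\sum_t\big(\tfrac12\|X_t\|_F^2+\lambda\|C_t\|_1\big)+o_P(1)\,nT.
\]
At a minimizer for the data $S_t$, the sum on the right is at most $5f_0$, and $\E f_0=O(nT)$. Since $\eta$ is arbitrary, $\sum_t\langle N_t,X_t\rangle\le o_P(1)\,nT$ at that minimizer. Using $\|X_t\|_*\le\|C_t\|_1$, we obtain
\[
f^*\ge f_0-\sum_t\Phi(Y_t)-\sum_t\langle N_t,X_t\rangle,
\]
and hence
\[
f^*-F^*\ge\sum_t\big(\Phi(S_t)-\Phi(Y_t)\big)-o_P(1)\,nT.
\]

Let $N_t'$ be $N_t$ projected on the left and right onto the orthogonal complements of the column and row spaces of $Y_t$. Taking $X=\mathcal D_\lambda(Y_t)+\mathcal D_\lambda(N_t')$ in the variational formula for $\Phi(S_t)$ gives
\[
\Phi(S_t)\ge\Phi(Y_t)+\Phi(N_t')+\langle N_t,\mathcal D_\lambda(Y_t)\rangle .
\]
By invariance, the entries of $N_t$ are centered and uncorrelated, with a common variance $O(1/n)$. The sum over $t$ of the last term therefore has mean zero and variance $O(T)$, and $\E\|N_t-N_t'\|_F^2=o(n)$ uniformly in $t$. The function $\sqrt{2\Phi}$ is the distance to the spectral norm ball of radius $\lambda$, so it is $1$-Lipschitz. It follows that $\sum_t\Phi(N_t')/(nT)\to\frac12\|s_\lambda\|_2^2$ in probability, which completes the proof.
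\end{proof}

This is consistent with the compact solutions found in \cite{SHVC}. That experiment uses $G=10$, $V=100$ and noise variance $0.003$, which puts the largest singular value of the noise near $\sqrt{0.003}\,(\sqrt{10}+10)\approx0.72$. All four reported values of $\lambda$, from $0.75$ to $0.95$, lie above this level. Corollary~\ref{cor:noise} shows that, in high dimension, near optimality with compact dictionaries is lost as soon as $\lambda$ enters the bulk of the noise spectrum.

\section{Conclusion}
In this work, we computed the high-dimensional optimal value of separable dictionary learning on isotropic data, for dictionary sizes on either side of $GT$. Below that scale, the value depends on the sizes only through their exponential growth rates, provided they are much larger than $G$, and random atoms attain it. For subexponentially many samples and a nontrivial threshold, the $GT$ atoms of \cite{SHVC} cannot be reduced by more than a constant factor, even if one asks only for a fixed share of the optimal decrease.

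The results are asymptotic, and they do not give the value when $r_1$ or $r_2$ is a constant multiple of $GT$. Describing that transition remains open, as does the case of three or more dictionaries, where second moments no longer determine the reconstruction.

\section*{Appendix A}
\begin{proof}[Proof of Proposition~\ref{prop:basic}]
\begin{enumerate}
\item Convexity follows from the concavity of $\log$ and $\log\det$. Jensen's inequality and $\int a=\int c=1$ give $I_1,I_2\ge0$, with equality only for constant $a$ and constant $c$, respectively. Since $ac-b^2\le ac$, we have $I_{12}\ge I_1+I_2$. If $I_{12}=0$, it follows that $a\equiv1$, $c\equiv1/\beta$ and $b=0$.
\item The function $\sqrt{2J}$ is an infimum of the $1$-Lipschitz functions $(\|s-mb\|_2^2+2\lambda m)^{1/2}$, over a set that does not depend on $s$.
\item Average the matrix $\left(\begin{smallmatrix}a&b\\ b&c\end{smallmatrix}\right)$ over each step, and $c$ over $(1,\beta]$. The result is a profile. By Jensen's inequality, neither the rates nor $\|s-mb\|_2^2$ increase.
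\item If $\alpha=(0,0)$, then $b=0$ by the first property, and $m=0$ is optimal. In general $\|b\|_1\le\int_0^1\sqrt{ac}\le1$, so $J(\alpha)\ge\min_y\frac12\|s-y\|_2^2+\lambda\|y\|_1$. This minimum is attained at $y=s_\lambda$ and equals $\frac12\|s\|_2^2-\frac12\|s_\lambda\|_2^2$. For $\alpha=(\infty,\infty)$, it is achieved by $m=\|s_\lambda\|_1$ and $a=b=c=s_\lambda/m$ on $[0,1]$, with $c=0$ on $(1,\beta]$. If $s_\lambda=0$, take $m=0$ instead.\qedhere
\end{enumerate}
\end{proof}

\end{document}
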